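# Exact Step-Size Thresholds for Local Updates with Distributed Features and Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms for distributed features often let each of $K$ parameter blocks take $B$ local steps of size $\gamma$ and then concatenate the results. The doubly distributed algorithm SODDA is known to converge when $B\gamma L$ is very small, where $L$ is the smoothness constant, and it can diverge when the inner loop is very long. We ask where the boundary lies. With an exact outer gradient, it is $B\gamma L=2$ for convex losses and $(1+\gamma L)^B=3$ for nonconvex losses, for any partition into at least two blocks. Our main result concerns local steps that use exact block gradients. For all $K\ge3$ and $B\ge 1$, the boundary over all smooth convex functions is
$$\Big(1-\frac{\gamma L}{K}\Big)^B=1-\frac2K ,$$
and quadratics are the worst case. For $K=2$ they are not: quadratics tolerate arbitrarily long inner loops, while a smooth strongly convex function can make the method cycle.

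**Keywords.** optimization, distributed features, local steps, stability, convexity

## 1 Introduction

When a dataset is split among processors by features, the parameter vector is split with it. Communication is expensive, so each processor usually improves its own block for a while with the other blocks frozen. If the processors work too long in isolation, they all correct the same error and their combined update overshoots.

Fang and Klabjan (2018) meet this difficulty in SODDA, which extends RADiSA (Nathan and Klabjan, 2017). With $P$ observation partitions and $Q$ feature partitions, SODDA updates $K=PQ$ blocks in parallel, each by $B$ steps of size $\gamma$. Their results for a constant learning rate assume $B\gamma L\le 1/K$. Their proof of exact convergence also assumes bounded iterates and needs $B\gamma L\le \xi/((B-1)KL)$, where $\xi$ is the strong convexity parameter. In the other direction, they give a divergent least squares example by letting $B$ grow without bound.

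In this paper, we ask exactly how long the inner loop may be. We make the following contributions.

- For convex losses, the threshold of SODDA with an exact outer gradient is $B\gamma L=2$. Below it the objective decreases in every iteration, whichever observations are drawn.
- For nonconvex losses, the threshold is $(1+\gamma L)^B=3$.
- With exact block gradients and $K\ge3$, the threshold over all smooth convex functions is $B\gamma L=BK\big(1-(1-2/K)^{1/B}\big)$.
- With two blocks, this formula fails. The admissible values of $B\gamma L$ are unbounded for quadratics, but they are bounded by an absolute constant for smooth strongly convex functions.

Section 2 reviews earlier work and Section 3 describes the algorithm. Section 4 states the results, and Section 5 evaluates the thresholds. The proofs are in the appendix.

## 2 Related Work

***Local steps for distributed features:*** Parallel block updates with several local steps are analyzed for FedBCD (Liu et al., 2022), Compressed-VFL (Castiglia et al., 2022) and ParaBlock (2025). These works give sufficient conditions on the learning rate, typically bounding $B\gamma L$ by a small constant. To our knowledge, no such condition has been matched by a divergent example. Another approach allows arbitrary local work and instead damps the combined update or stiffens the local problems (Ma et al., 2015; Mendler-Dünner and Lucchi, 2020). We study the undamped update.

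***Local steps for distributed observations:*** The correction in SODDA comes from SVRG (Johnson and Zhang, 2013). Mitra et al. (2021) prove linear convergence of corrected local steps with a learning rate of order $1/(BL)$. Their local functions average to the objective. This fails in SODDA, whose processors evaluate the loss at partial inner products.

***Exact worst-case analyses:*** We prove the main theorem by a weighted sum of interpolation inequalities, a technique due to Drori and Teboulle (2014) and Taylor et al. (2017). The first of these papers also uses Huber functions as hard instances. Kamri et al. (2023) apply the technique numerically to cyclic block methods, and Peng and Yin (2024) find optimal step sizes for two alternating blocks in least squares. Our weights are explicit for every $K\ge 3$ and $B$. That a method can converge on quadratics and cycle on another convex function is known for the heavy ball method (Lessard et al., 2016; Goujaud et al., 2023).

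## 3 Algorithm

We minimize
$$F(\omega)=\frac1N\sum_{j=1}^N F_j(\omega),\qquad F_j(\omega)=f_j(x_j\omega),\qquad \omega\in\mathbb R^d .$$
The coordinates are divided into $K$ blocks. For a vector $v$, let $v^{[k]}\in\mathbb R^d$ agree with $v$ on block $k$ and vanish elsewhere.

**Algorithm 1** (outer iteration $t$)

1. Form an estimate $\mu^t$ of $\nabla F(\omega^t)$, assign the blocks to processors, and set $\delta_0=0$.
2. For $i=0,\dots,B-1$, each block $k$ in parallel picks a local observation $j$, computes a correction $v_i^{[k]}$, and sets
$$\delta_{i+1}^{[k]}=\delta_i^{[k]}-\gamma(\mu^t+v_i)^{[k]}.$$
3. Set $\omega^{t+1}=\omega^t+\delta_B$.

Writing $\omega=\omega^t$, we consider three corrections:
$$v_i^{[k]}=\big(\nabla F_j(\omega^{[k]}+\delta_i^{[k]})-\nabla F_j(\omega^{[k]})\big)^{[k]},\tag{T}$$
$$v_i^{[k]}=\big(\nabla F_j(\omega+\delta_i^{[k]})-\nabla F_j(\omega)\big)^{[k]},\tag{M}$$
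$$v_i^{[k]}=\big(\nabla F(\omega+\delta_i^{[k]})-\nabla F(\omega)\big)^{[k]}.\tag{E}$$

Rule (T) is SODDA, which truncates the margin $x_j\omega$ to the local features. With $\mu^t=\nabla F(\omega^t)$ it is RADiSA. Rule (M) keeps the full margin. Under rule (E) we always take $\mu^t=\nabla F(\omega^t)$, so each block runs gradient descent on $F$ with the others frozen. This is the full-batch form of FedBCD, and it is defined for any differentiable $F$.

## 4 Analysis

Throughout, $\tau=B\gamma$. A function is $L$-smooth if its gradient is $L$-Lipschitz.

**Assumption 1:** Every $F_j$ is $L$-smooth.

**Assumption 2:** Every $F_j$ is convex.

**Assumption 3:** $F$ is $\xi$-strongly convex, with minimizer $\omega^*$.

We do not assume bounded gradients or bounded iterates. Under Assumption 3, a decrease of $c\|\nabla F(\omega^t)\|^2$ per iteration gives linear convergence of $F(\omega^t)-F(\omega^*)$ with factor $1-2c\xi$.

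**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\tau L<2$. Under any of the three rules, and for every choice of observations,*
$$F(\omega^{t+1})\le F(\omega^t)-\frac{\tau(2-\tau L)}3\|\mu^t\|^2+\tau\|\mu^t\|\,\|\mu^t-\nabla F(\omega^t)\|.\tag{1}$$
*If Assumption 3 also holds, then $\omega^t\to\omega^*$ whenever $\mu^t-\nabla F(\omega^t)\to0$, and the convergence is linear when $\mu^t=\nabla F(\omega^t)$.*

*Conversely, let $\tau L>2$ and $K\ge2$. There is an instance satisfying Assumptions 1–3 on which SODDA, with $\omega^0=0$ and $\mu^t=\nabla F(\omega^t)$, fails to converge to $\omega^*$ for every choice of observations.*

**Proof.** See Appendix B.

The inner loop uses a different function in every step, so there is no local objective that it decreases. The proof shows instead that the average correction satisfies the same cocoercivity inequality as each individual correction.

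Fang and Klabjan also allow nonconvex losses. A concave local model lengthens the update and lowers the threshold.

**Theorem 2.** *Let Assumption 1 hold and let $\mu^t=\nabla F(\omega^t)$. If $(1+\gamma L)^B<3$, then under any of the three rules every iteration decreases $F$ by at least $c\|\nabla F(\omega^t)\|^2$, where $c=c(B,\gamma,L)>0$.*

*If $(1+\gamma L)^B>3$ and $K\ge2$, there are a nonconvex instance, bounded below and satisfying Assumption 1, and a starting point from which SODDA alternates between two nonstationary points.*

**Proof.** See Appendix C.

The exact convergence theorem of Fang and Klabjan permits $\mu^t$ to contain only some coordinates of the gradient. An absolute constant suffices in that regime too, although we do not claim that ours is the best one.

**Proposition 3.** *Let Assumption 1 hold and let $\tau L\le1/2$. Suppose that $\mu^t$ keeps $c^t$ uniformly chosen coordinates of $\nabla F(\omega^t)$, independently of the other choices in the iteration, and is zero elsewhere. Then SODDA satisfies*
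$$\mathbb E\big[F(\omega^{t+1})\mid\omega^t\big]\le F(\omega^t)-\frac{c^t\tau}{4d}\|\nabla F(\omega^t)\|^2 .$$

**Proof.** See Appendix C.

### 4.1 Analyses with Exact Block Gradients

The example in Theorem 1 hides the curvature of $F$ from the processors. Under rule (E) the processors see part of it, and this slows them down. For $K\ge3$, define
$$\tau^*=\tau^*(K,B)=BK\Big(1-\big(1-\tfrac2K\big)^{1/B}\Big).$$

**Theorem 4.** *Let $K\ge3$ and $B\ge1$, and use rule (E). If $\tau L\le\tau^*$, then every convex $L$-smooth function $F$, with blocks of any dimensions, satisfies*
$$F(\omega^{t+1})\le F(\omega^t)-\frac{\tau}{1100}\Big(1-\frac{\tau L}{\tau^*}\Big)\|\nabla F(\omega^t)\|^2.\tag{2}$$
*If $\tau L>\tau^*$, the iterates diverge on some $L$-smooth strongly convex quadratic.*

**Proof.** See Appendix D.

Thus the range of guaranteed descent and the range of convergence end at the same point. The constant 1100 is not optimized. The conditions of Theorems 1, 2 and 4 all take the form
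$$\gamma\sum_{i=0}^{B-1}(1-\gamma h)^i<\frac2L,$$
where the local curvature $h$ is $0$, $-L$ and $L/K$, respectively.

The difficulty in Theorem 4 is that $F$ may be flat along every local path and curved near the concatenated point. No bound on the local curvature is therefore available. We compare the local iterates across time, across blocks, and with the concatenated point. We weight these comparisons so that their sum is unchanged when the trajectory of the extremal quadratic is subtracted. What remains is a path that starts and ends at zero, and a discrete Poincaré inequality controls it.

**Corollary 5.** *Let $K=PQ\ge3$, let $\mu^t=\nabla F(\omega^t)$, and let Assumptions 1–3 hold. For rule (M), and for SODDA restricted to least squares, the convergence threshold for $\tau L$ lies in $[2,\tau^*]$. Moreover, $\tau^*\le 2+2/(K-2)$.*

**Proof.** See Appendix D.

For $K=2$, the formula for $\tau^*$ would allow every $B$ as long as $\gamma L<2$. This is false.

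**Theorem 6.** *Let $K=2$ and use rule (E). If $\gamma L\le1$, the method converges on every $L$-smooth strongly convex quadratic, for every $B$. However, whenever $\gamma L<2$ and $\tau L\ge40$, there is an $L$-smooth strongly convex function on $\mathbb R^2\times\mathbb R^2$ on which the method has a cycle of length two.*

**Proof.** See Appendix E.

A problem with two blocks can be padded with a third block on which $F$ does not depend. Hence $\tau L<\tau^*(3,B)$ is sufficient for $K=2$.

## 5 Numerical Study

The table evaluates the thresholds on $B\gamma L$ from their formulas. We report no experiments.

| Setting | $B=1$ | $B=2$ | $B=10$ | $B\to\infty$ |
|---|---|---|---|---|
| SODDA, nonconvex losses | 2 | 1.464 | 1.161 | $\ln 3\approx1.099$ |
| SODDA, convex losses | 2 | 2 | 2 | 2 |
| Exact block gradients, $K=15$ | 2 | 2.072 | 2.131 | 2.147 |
| Exact block gradients, $K=4$ | 2 | 2.343 | 2.679 | $4\ln2\approx2.773$ |
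| Exact block gradients, $K=3$ | 2 | 2.536 | 3.121 | $3\ln3\approx3.296$ |

### 5.1 Key Findings

On the $5\times3$ grid used by Fang and Klabjan, the threshold for convex losses is thirty times their bound $1/K$. Restoring the full margins raises it by less than 8%.

These results concern stability, and they do not say that the longest stable loop is the fastest. We have not determined the exact thresholds for two blocks under rule (E), for rule (M), or for a fixed fraction of sampled gradient coordinates.

## 6 Appendix

### A Problem Set-up and Notation

We fix an outer iteration and write $g=\nabla F(\omega^t)$, $\mu=\mu^t$ and $\Delta=\delta_B$. Smoothness gives
$$F(\omega^{t+1})-F(\omega^t)\le\langle g,\Delta\rangle+\tfrac L2\|\Delta\|^2.\tag{3}$$
Every convex $L$-smooth function $f$ satisfies (Nesterov, 2004, Theorem 2.1.5)
$$f(x)-f(y)\le\langle\nabla f(x),x-y\rangle-\tfrac1{2L}\|\nabla f(x)-\nabla f(y)\|^2.\tag{4}$$

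Under Assumption 1, all three rules give $\|v_i\|\le L\|\delta_i\|$. If Assumption 2 also holds, add (4) to its version with $x$ and $y$ exchanged, and sum over the blocks. This gives
$$\langle v_i,\delta_i\rangle\ge\|v_i\|^2/L.\tag{5}$$

Multiplying the objective by a positive constant and dividing $\gamma$ by that constant does not change the iterates. We use this to normalize $L$ or $\gamma$.

Two of our examples use the following dataset $\mathcal X$. There is one feature per block, and $u=(1,\dots,1)/\sqrt K$. Each observation partition contains the $2^K$ vectors in $\{\pm1/\sqrt K\}^K$ and $M$ extra copies of $u$. With $\rho=M/(M+2^K)$, the second moment matrix is $\rho uu^T+(1-\rho)I/K$. Its diagonal entries are $1/K$. Its eigenvalue along $u$ is $\lambda=\rho+(1-\rho)/K$, which tends to 1 as $M\to\infty$.

### B Convex Losses

**Lemma 1.** *Suppose that (5) holds and $\tau L\le2$. Then $\bar v=\frac1B\sum_{i<B}v_i$ satisfies $\langle\bar v,\Delta\rangle\ge\|\bar v\|^2/L$.*

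**Proof.** Since $v_0=0$, we may assume $B\ge2$. Put $S_i=\sum_{l<i}v_l$, so that $\delta_i=-\gamma(i\mu+S_i)$. For $1\le i<B$,
$$\frac\Delta B=\frac{\delta_i}i+\gamma\frac{S_i}i-\gamma\frac{S_B}B.$$
Take the inner product with $v_i$ and sum over $i$. By (5) and the identity $2\langle v_i,S_i\rangle=\|S_{i+1}\|^2-\|S_i\|^2-\|v_i\|^2$,
$$\langle\bar v,\Delta\rangle\ge\Big(\frac1L-\frac\gamma2\Big)\sum_{i=1}^{B-1}\frac{\|v_i\|^2}i+\frac\gamma2\sum_{i=1}^{B-1}\frac{\|S_{i+1}\|^2-\|S_i\|^2}i-\frac\gamma B\|S_B\|^2.$$
The first sum is at least $2\|S_B\|^2/(B(B-1))$ by the Cauchy–Schwarz inequality. The second is at least $\|S_B\|^2/(B-1)$ by summation by parts, since $S_1=0$. Therefore
$$\langle\bar v,\Delta\rangle\ge\frac{\|S_B\|^2}{B(B-1)}\Big(\frac2L-\frac\tau2\Big)\ge\frac{\|\bar v\|^2}L.\qquad\blacksquare$$

**Proof of Theorem 1.** Let $a=\tau(1-\tau L/2)$, so that $0<aL\le1/2$. Since $\Delta=-\tau(\mu+\bar v)$, Lemma 1 yields
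$$\langle\mu,\Delta\rangle+\frac L2\|\Delta\|^2\le-a\|\mu+\bar v\|^2-\frac{\|\bar v\|^2}L\le-\frac a{1+aL}\|\mu\|^2\le-\frac{2a}3\|\mu\|^2.$$
The lemma also gives $\langle\mu,\Delta\rangle\le-\|\Delta\|^2/\tau$, and hence $\|\Delta\|\le\tau\|\mu\|$. Now (1) follows from (3).

With $c=2a/3$, Young's inequality turns (1) into
$$F(\omega^{t+1})-F(\omega^t)\le-\frac c4\|g\|^2+\Big(\frac c2+\frac{\tau^2}{2c}\Big)\|\mu-g\|^2.$$
The convergence statements follow from $\|g\|^2\ge2\xi(F(\omega^t)-F(\omega^*))$.

For the converse, take $L=1$, $\tau>2$ and the dataset $\mathcal X$. Let $\omega^*=Ru$ with $R\ge\tau+2$. Let $\psi$ be the Huber function with $\psi'(s)=\max(-1,\min(1,s))$. Give each observation $x$ the loss $\frac\eta2(z-x\omega^*)^2$, and add $(1-\eta)\psi(z-R)$ for the extra copies of $u$. Assumptions 1–3 hold for $0<\eta<1$. Set
$$\phi=\gamma\sum_{i<B}(1-\gamma\eta/K)^i.$$
Choose $\eta$ small and $M$ large, so that $\tau\eta<1$ and $\phi\rho(1-\eta)>2$.

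Suppose that $\omega^t=(R+s)u$ with $s\in[-R,\tau]$. As long as the truncated margins of the extra copies are at most $R-1$, every observation gives $v_i=\eta\delta_i/K$. The inner iterates then move monotonically along $u$, from $s$ to
$$s^+=(1-\phi\eta\lambda)s-\phi\rho(1-\eta)\psi'(s)\in[-R,\tau].$$
Along this path those margins are at most $(R+\tau)/K\le R-1$. The description is therefore valid, by induction over the steps.

The map $s\mapsto s^+$ does not depend on $R$. It has three affine pieces with nonzero slopes, and its slope near zero is less than $-1$. An orbit can thus converge to zero only by hitting zero, which happens for countably many starting points. We choose $R$ so that $-R$ is not one of them. $\blacksquare$

### C Nonconvex Losses and Coordinate Sampling

Take $L=1$, and put $\sigma=(1+\gamma)^B-1$. From $\|v_i\|\le\|\delta_i\|$, induction gives $\|\delta_i\|\le((1+\gamma)^i-1)\|\mu\|$. Consequently
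$$\|\Delta\|\le\sigma\|\mu\|,\qquad\|\Delta+\tau\mu\|\le\gamma\sum_{i<B}\|\delta_i\|\le(\sigma-\tau)\|\mu\|.\tag{6}$$

**Proof of Theorem 2.** By (3), $F$ decreases by at least $\frac12\|g\|^2-\frac12\|\Delta+g\|^2$. By (6),
$$\|\Delta+g\|\le(|1-\tau|+\sigma-\tau)\|g\|.$$
If $\tau\ge1$, the factor is $\sigma-1<1$. If $\tau<1$, it is $1+\sigma-2\tau<1$, because $\sigma\le e^\tau-1<2\tau$.

For the converse, let every observation be $x=(\sqrt{1-\eta},\sqrt\eta,0,\dots,0)$, with one feature per block. For $k=1,2$, put $\theta_k=(1+\gamma x_k^2)^B-1$. For small $\eta>0$ we have $\theta=\theta_1+\theta_2>2$.

For large $R$, there is a 1-smooth loss $f$, bounded below, with $f''=-1$ on $[R/2-\theta,R/2+\theta]$ and $f'(z)=\psi'(z-R)$ on $[R-\theta,R+\theta]$. Start with $x_k\omega_k=(R+\theta_k)/2$ for $k=1,2$. At the full margin $f'=1$, and the inner loop moves the $k$th truncated margin monotonically by $-\theta_k$. At the new full margin $f'=-1$, so the next iteration reverses this move. $\blacksquare$

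**Proof of Proposition 3.** Put $p=c^t/d$. Condition on the observations used in the inner loop, and fix a block $k$. Since $F_j(\omega)=f_j(x_j\omega)$, we have $\|v_i^{[k]}\|\le|\langle u_i,\delta_i^{[k]}\rangle|$, where $u_i$ is a unit vector parallel to the observation of step $i$. This vector does not depend on the sampled coordinates, so
$$\mathbb E|\langle u_i,\mu^{[k]}\rangle|\le p\sum_l|(u_i)_l|\,|(g^{[k]})_l|\le p\|g^{[k]}\|.$$
Hence $s_i=\mathbb E\|(\delta_i+i\gamma\mu)^{[k]}\|$ satisfies $s_{i+1}\le s_i+\gamma(s_i+i\gamma p\|g^{[k]}\|)$. This gives $s_B\le p(\sigma-\tau)\|g^{[k]}\|$.

Summing over the blocks, we obtain $\mathbb E\langle g,\Delta\rangle\le-p(2\tau-\sigma)\|g\|^2$. By (6), $\mathbb E\|\Delta\|^2\le p\sigma^2\|g\|^2$. Finally,
$$\sigma+\sigma^2/2\le(e^{2\tau}-1)/2\le(e-1)\tau$$
for $\tau\le1/2$. The result follows from (3) and $3-e>1/4$. $\blacksquare$

### D Exact Block Gradients with at Least Three Blocks

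For $B=1$ we have $\tau^*=2$, and (2) follows from (3). Assume $B\ge2$. Translate so that $\omega^t=0$, and rescale so that $B\gamma=\tau^*$. The objective is now $\ell$-smooth, where $\ell\le1$ is the original ratio $\tau L/\tau^*$. Put
$$\alpha=\frac1K,\quad\beta=1-\alpha,\quad\epsilon=\alpha\gamma,\quad r=1-\epsilon,\quad y_i=r^i,\quad n=B-1.$$
Then $y_B=1-2\alpha\ge1/3$, and
$$\frac2B\le\gamma\le3(1-3^{-1/B})\le\frac{3.3}{B+1/2}.\tag{7}$$
The first bound is Bernoulli's inequality. The second holds because $1-(1-2\alpha)^{1/B}$ is convex in $\alpha$ and vanishes at zero. The third follows from $1-e^{-x}\le2x/(2+x)$ for $x\ge0$.

In this appendix, expectations are over a uniformly random block $k$. Define
$$\Phi_i=\mathbb E F(\delta_i^{[k]}),\qquad G_i=\nabla F(\delta_i^{[k]}),\qquad m_i=\mathbb E G_i,$$
$$a_i=\sum_{l=1}^K\big(\nabla F(\delta_i^{[l]})\big)^{[l]},\qquad e_i=\frac{a_i-m_i}\beta,\qquad D_i=\Delta-\alpha\delta_i.$$
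Then $\delta_{i+1}=\delta_i-\gamma a_i$, $a_0=g$, $e_0=0$ and $\Phi_0=F(0)$. We also set
$$\begin{aligned}
X_i&=\langle m_i,D_i\rangle+\tfrac12\|D_i\|^2-\tfrac{\alpha\beta}2\|e_i\|^2,\\
Y_{ij}&=\alpha\langle a_i,\delta_i-\delta_j\rangle-\tfrac12\|m_i-m_j\|^2-\tfrac{\alpha\beta}2\|e_i-e_j\|^2,\\
Z_i&=\alpha\beta\langle e_i,\delta_i-e_i\rangle.
\end{aligned}$$

**Claim 1.** *For all $i$ and $j$,*
$$F(\Delta)-\Phi_i\le X_i-\tfrac{1-\ell}2\|D_i\|^2,\qquad\Phi_i-\Phi_j\le Y_{ij},\qquad0\le Z_i.$$

**Proof.** Write $\operatorname{Var}V=\mathbb E\|V-\mathbb EV\|^2$. If $V=a$ on an event of probability $\alpha$, then conditioning on that event gives $\operatorname{Var}V\ge\frac\alpha\beta\|a-\mathbb EV\|^2$. Applying this to each block of $G_i$ and of $G_i-G_j$ yields
$$\operatorname{Var}G_i\ge\alpha\beta\|e_i\|^2,\qquad\operatorname{Var}(G_i-G_j)\ge\alpha\beta\|e_i-e_j\|^2.$$
We also have $\mathbb E\delta_i^{[k]}=\alpha\delta_i$ and $\mathbb E\langle G_i,\delta_j^{[k]}\rangle=\alpha\langle a_i,\delta_j\rangle$.

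Let $h=\nabla F(\Delta)$. Averaging (4) with $x=\Delta$ and $y=\delta_i^{[k]}$ gives
$$F(\Delta)-\Phi_i\le\langle h,D_i\rangle-\tfrac1{2\ell}\|h-m_i\|^2-\tfrac12\operatorname{Var}G_i.$$
Maximizing over $h$ proves the first inequality. The second is the average of (4) with $x=\delta_i^{[k]}$ and $y=\delta_j^{[k]}$.

For the third, take $x=\delta_i^{[k]}$ and $y=\delta_i^{[k']}$, where $k'$ is an independent copy of $k$. Averaging gives
$$0\le\alpha\langle a_i-m_i,\delta_i\rangle-\operatorname{Var}G_i\le Z_i.\qquad\blacksquare$$

We now choose the weights:
$$U=\frac{K-2}r,\qquad p_i=\epsilon U\Big(\frac1{y_i}-1\Big)\quad(0\le i<n),\qquad p_n=\epsilon U\Big(n+\frac1{y_n}\Big)-1,$$
$$\nu_i=\frac{\epsilon U(1/y_i-y_{i-1})+p_i(y_i-y_n)}{1-y_i}\quad(1\le i\le n).$$
Since $K\ge3$, we have $U\ge1$ and
$$p_n\ge(K-2)B\Big(\frac1r-1\Big)-1\ge(K-2)\ln\frac K{K-2}-1\ge\ln3-1.\tag{8}$$
All the weights are therefore nonnegative. Moreover $p_0=0$, and $\sum_{i=0}^np_i=1$, because
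$$\epsilon U\sum_{i=0}^n\frac1{y_i}=(K-2)\Big(\frac1{y_B}-1\Big)=2.$$
Noting that $Y_{nn}=0$, define
$$J=\sum_{i=1}^np_i(X_i+Y_{in})+(U-1)Y_{0n}+U\sum_{i=0}^{n-1}Y_{i+1,i}+\sum_{i=1}^n\nu_iZ_i.$$
When we sum the inequalities of Claim 1 with these weights, the intermediate function values cancel. We obtain
$$F(\Delta)-F(0)\le J-\tfrac{1-\ell}2\,p_n\|D_n\|^2.\tag{9}$$

Next we subtract the trajectory of the extremal quadratic. Let
$$\hat\delta_i=\delta_i-\frac{1-y_i}{2\alpha}\Delta,\qquad\hat m_i=m_i+\frac{y_i}2\Delta,\qquad\hat a_i=a_i+\frac{y_i}2\Delta.$$
These vectors satisfy
$$\hat a_i=\hat m_i+\beta e_i,\qquad\hat\delta_{i+1}=\hat\delta_i-\gamma\hat a_i,\qquad\hat\delta_0=\hat\delta_B=0.$$
Define $\hat X_i,\hat Y_{ij},\hat Z_i$ and $\hat J$ by the same formulas as before, using the hatted vectors, the same $e_i$, and $0$ in place of $\Delta$.

**Claim 2.** $J=\hat J$.

**Proof.** Put
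$$z_i=\alpha\delta_i-m_i-\tfrac12\Delta=\alpha\hat\delta_i-\hat m_i,\qquad q_i=\tfrac12\|m_i\|^2-\tfrac12\|\hat m_i\|^2-\tfrac{y_i}2\langle\Delta,z_i\rangle.$$
In particular, $q_0=\|\Delta\|^2/8$. We can rewrite
$$X_i=\tfrac12\|\tfrac12\Delta-z_i\|^2-\tfrac12\|m_i\|^2-\tfrac{\alpha\beta}2\|e_i\|^2,$$
$$Y_{ij}=\tfrac12\|m_i\|^2-\tfrac12\|m_j\|^2+\langle m_i,z_i-z_j\rangle+\alpha\beta\langle e_i,\delta_i-\delta_j\rangle-\tfrac{\alpha\beta}2\|e_i-e_j\|^2.$$
The hatted expressions have the same form, with the same $z_i$. Hence
$$\begin{aligned}
X_i-\hat X_i&=q_0-q_i-\tfrac12(1+y_i)\langle\Delta,z_i\rangle,\\
Y_{ij}-\hat Y_{ij}&=q_i-q_j+\tfrac12(y_i-y_j)\langle\Delta,z_j-\beta e_i\rangle,\\
Z_i-\hat Z_i&=\tfrac\beta2(1-y_i)\langle\Delta,e_i\rangle.
\end{aligned}$$
In $J-\hat J$, the terms $q_i$ cancel as the function values did, leaving $q_0-q_0=0$. We collect the other terms.

For $0\le i<n$, the coefficient of $\frac12\langle\Delta,z_i\rangle$ is
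$$-p_i(1+y_i)-\epsilon Uy_i=-\epsilon U/y_i.$$
For $i=n$, use $\sum_{i<n}p_i=1-p_n$ and $\sum_{i<n}p_iy_i=n\epsilon U-U(1-y_n)$. The coefficient is
$$-p_n(1+y_n)+\sum_{i<n}p_i(y_i-y_n)+(U-1)(1-y_n)=n\epsilon U-1-p_n=-\epsilon U/y_n.$$
For $1\le i\le n$, the coefficient of $\frac\beta2\langle\Delta,e_i\rangle$ is
$$-p_i(y_i-y_n)+\epsilon Uy_{i-1}+\nu_i(1-y_i)=\epsilon U/y_i.$$
Since $e_0=0$, it follows that
$$J-\hat J=-\frac{\epsilon U}2\Big\langle\Delta,\ \sum_{i=0}^n\frac{z_i-\beta e_i}{y_i}\Big\rangle.$$
Finally, $\gamma(z_i-\beta e_i)=\hat\delta_{i+1}-r\hat\delta_i$. The sum therefore telescopes to $(r/\gamma)(\hat\delta_B/y_B-\hat\delta_0)=0$. $\blacksquare$

**Claim 3.** $\hat J\le0$.

**Proof.** Substituting $\hat m_i=\hat a_i-\beta e_i$ and maximizing over $e_i$ gives
$$\hat X_i/\alpha\le-\langle\hat a_i,\hat\delta_i\rangle+\tfrac12\|\hat\delta_i\|^2,\qquad\hat Z_i/\alpha\le\tfrac\beta4\|\hat\delta_i\|^2.$$
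The identity $\|m\|^2+\alpha\beta\|e\|^2=\alpha\|m+\beta e\|^2+\beta\|m-\alpha e\|^2$ gives
$$\hat Y_{ij}/\alpha\le\langle\hat a_i,\hat\delta_i-\hat\delta_j\rangle-\tfrac12\|\hat a_i-\hat a_j\|^2.$$
Let $\kappa=\gamma(1-\gamma/2)$. For any vectors $a$ and $a'$, we have $\gamma\langle a',a\rangle+\frac12\|a'-a\|^2\ge\kappa\|a\|^2$. Together with $\hat\delta_n=\gamma\hat a_n$, this yields
$$\hat Y_{i+1,i}/\alpha\le-\kappa\|\hat a_i\|^2,\qquad\hat Y_{0n}/\alpha\le-\kappa\|\hat a_n\|^2,\qquad\hat X_n/\alpha\le-\kappa\|\hat a_n\|^2,$$
$$(\hat X_i+\hat Y_{in})/\alpha\le\tfrac12\|\hat\delta_i\|^2-\kappa\|\hat a_n\|^2\qquad(i<n).$$
Write $\mathcal E=\sum_{i=0}^n\|\hat a_i\|^2$. Adding these bounds with their weights gives
$$\hat J/\alpha\le-U\kappa\mathcal E+\sum_{i=1}^nV_i\|\hat\delta_i\|^2,\qquad V_i=\tfrac12p_i\mathbf 1_{\{i<n\}}+\tfrac\beta4\nu_i.$$

From $y_{i-1}\ge y_i$ and $1-y_n\le2\alpha$, we get
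$$\nu_i\le\frac{\epsilon U}{y_i}(1+2y_i-y_n)\le\frac{2\epsilon U}{y_i}(y_i+\alpha).$$
Since $y_i\ge1-2\alpha$ and $\alpha\le1/3$, it follows that
$$V_i\le\frac{\epsilon U}{2y_i}\big(1+\alpha(\beta-y_i)\big)\le\frac{\epsilon U(1+\alpha^2)}{2y_i}\le\frac{5\gamma U}{27y_i}.$$

The hatted path vanishes at both ends. The Cauchy–Schwarz inequality on each side of $i$ therefore gives
$$\|\hat\delta_i\|^2\le\frac{i(B-i)}B\gamma^2\mathcal E.$$
Also $1/y_i+1/y_{B-i}\le1+1/y_B\le4$. Pairing $i$ with $B-i$, we obtain
$$\sum_{i=1}^{B-1}\frac{i(B-i)}{By_i}\le\frac{B^2-1}3.$$
Hence
$$\hat J/\alpha\le-U\gamma\mathcal E\Big(1-\frac\gamma2-\frac5{81}\gamma^2(B^2-1)\Big).$$
Put $x=1/(B+\frac12)\le0.4$. By (7),
$$\frac\gamma2+\frac5{81}\gamma^2(B^2-1)\le1.65x+0.673\Big(1-x-\frac34x^2\Big).$$
The right side increases on $[0,0.4]$ and is less than $0.99$ at $x=0.4$. $\blacksquare$

**Claim 4.** $\|D_n\|\ge\|g\|/4$.

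**Proof.** We have $D_n/\beta=\delta_n-(\gamma/\beta)a_n$, and $\gamma/\beta<2$ by (7). In each block, this point is reached by $n$ gradient steps of size $\gamma$, followed by one step that does not increase $F$. By convexity,
$$\langle g,D_n^{[k]}/\beta\rangle\le F(D_n^{[k]}/\beta)-F(0)\le-\kappa\sum_{i<n}\|a_i^{[k]}\|^2.$$
Summing over $k$ gives $\|g\|\,\|D_n\|\ge\beta\kappa\sum_{i<n}\|a_i\|^2$.

If $B=2$, then $1\le\gamma\le1.32$, so $\kappa\|a_0\|^2\ge0.43\|g\|^2$. If $B\ge3$, then $\gamma<1$ and $\|a_{i+1}\|\ge(1-\gamma)\|a_i\|$. Since $n\gamma\ge1$,
$$\kappa\sum_{i<n}\|a_i\|^2\ge\tfrac12\big(1-(1-\gamma)^{2n}\big)\|g\|^2\ge0.43\|g\|^2.$$
The claim follows from $\beta\ge2/3$. $\blacksquare$

**Proof of Theorem 4.** Combining (8), (9) and Claims 2–4 gives
$$F(\Delta)-F(0)\le-\frac{1-\ell}{330}\|g\|^2.$$
Undoing the rescaling multiplies the coefficient by $\tau/\tau^*$. Since $\tau^*<3.3$, we obtain (2).

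For the converse, take $L=1$ and $\tau>\tau^*$. First suppose that $\gamma\le K$. Use the dataset $\mathcal X$ with losses $\frac12(z-xu)^2$, so that $\omega^*=u$. All three rules give $v_i=\delta_i/K$. Starting from zero, each outer iteration multiplies the error by
$$1-\lambda K\big(1-(1-\gamma/K)^B\big).$$
This is less than $-1$ when $M$ is large, so the iterates diverge. If $\gamma>K$, they diverge on $\frac12\|\omega-u\|^2$, where the factor is $(1-\gamma)^B$. $\blacksquare$

**Proof of Corollary 5.** The lower bound is Theorem 1. The least squares example above applies to all three rules and gives the upper bound. Finally,
$$\tau^*\le K\ln\frac K{K-2}\le2+\frac2{K-2},$$
by $1-e^{-x}\le x$ and by $\ln x\le\frac12(x-1/x)$ for $x\ge1$. $\blacksquare$

### E Counterexample with Two Blocks

**Proof of Theorem 6.** The first statement is the classical argument for two-block Jacobi iterations. Let $H\succ0$ be the Hessian and $D$ its block diagonal part. Each iteration multiplies the error by $I-WH$, where
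$$0\prec W=D^{-1}\big(I-(I-\gamma D)^B\big)\preceq D^{-1}.$$
Changing the sign of one block of variables turns $H$ into $2D-H$, so $H\prec2D$. All eigenvalues of $WH$ therefore lie in $(0,2)$.

For the second statement, take $L=18$. Then $\gamma<1/9$ and $B\ge20/(9\gamma)>2/\gamma+2$. Define
$$H_1=\begin{pmatrix}5&2\\2&2\end{pmatrix},\qquad H_2=\begin{pmatrix}5&2\\2&8\end{pmatrix},\qquad b=(1,-1).$$
The matrix $H_1$ has eigenvalues 6 and 1, with eigenvectors $(2,1)$ and $(1,-2)$. The matrix $H_2$ has eigenvalues 9 and 4, with eigenvectors $(1,2)$ and $(2,-1)$. For $z=(z',z'')$ and a number $T>0$ chosen below, let
$$G(z)=\tfrac12z^TH_1z+3\max(|z''|-T,0)^2.$$
This function is even, 1-strongly convex and 9-smooth.

We construct a gradient descent path for $G+\langle b,\cdot\rangle$ backwards from zero. Let $i_0=\lceil1/\gamma\rceil$, $z_0=0$ and $a_0=b$. Put
$$a_i=(I-\gamma H)^{-1}a_{i-1},\qquad z_i=z_{i-1}+\gamma a_i,$$
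with $H=H_1$ for $i\le i_0$ and $H=H_2$ afterwards. Write $s_h=(1-\gamma h)^{-1}$. Both $s_6/s_1$ and $s_9/s_4$ are at least $e^{5\gamma}$. In particular, $A=s_6^{i_0}$ and $S=s_1^{i_0}$ satisfy $A\ge148S$.

For $i\le i_0$,
$$a_i=\frac{s_6^i}5(2,1)+\frac{3s_1^i}5(1,-2),\qquad z_i=\frac{s_6^i-1}{30}(2,1)+\frac{3(s_1^i-1)}5(1,-2).$$
Set $T=z_{i_0}''$, which is at least $\frac65(S-1)>0$. The increments of $z_i''$ change sign at most once, from negative to positive, and $z_i''\ge-\frac65(S-1)$. Hence $|z_i''|\le T$ for $i\le i_0$.

The vector $a_{i_0}$ and the matrix $(I-\gamma H_2)^{-1}$ have positive entries, so $z_i''\ge T$ for $i\ge i_0$. In both ranges $a_i-a_{i-1}=H(z_i-z_{i-1})$, where $H$ is the Hessian of $G$ on the corresponding region. Thus $a_i=\nabla G(z_i)+b$ for all $i$, and $B$ gradient steps lead from $z_B$ to zero.

Now write $a_{i_0}=c_9(1,2)+c_4(2,-1)$. We have
$$c_9=\frac{4A-9S}{25}\ge0.15A,\qquad c_4=\frac{3A+12S}{25}\le0.13A,\qquad\langle b,z_{i_0}\rangle\le0.05A.$$
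With $j=B-i_0\ge1/\gamma$, we have $s_9^j\ge148s_4^j$. Therefore
$$\langle b,z_B\rangle=\langle b,z_{i_0}\rangle-\frac{c_9}9(s_9^j-1)+\frac{3c_4}4(s_4^j-1)\le-2A.$$

Let $v=-z_B/2$, so that $\langle b,v\rangle\ge148$. Define
$$E=\frac{bb^T}{\langle b,v\rangle}+\frac12\Big(I-\frac{vv^T}{\|v\|^2}\Big),\qquad F(x,y)=G(x-y)+x^TEy.$$
Then $Ev=b$ and $0\prec E\preceq I$. In the orthonormal coordinates $w_\pm=(x\pm y)/\sqrt2$,
$$F=G(\sqrt2\,w_-)-\tfrac12w_-^TEw_-+\tfrac12w_+^TEw_+.$$
Hence $F$ is strongly convex and 18-smooth.

Start at $(x,y)=(-v,v)$. In the inner loop of either block, the difference $x-y$ starts at $z_B$ and follows gradient descent on $G+\langle b,\cdot\rangle$. It reaches zero after exactly $B$ steps. The first block therefore ends at $v$ and the second at $-v$. Since $F$ is even, the next iteration returns to $(-v,v)$. $\blacksquare$
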